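# One Polar Curve Finds the Infimum of a Polynomial Unless Its Level Sets Are Ruled by Lines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f\in\mathbb R[X_1,\ldots,X_n]$ be a non-constant polynomial with a finite infimum $f^*$, attained or not. We prove that at least one of two things happens. Either, for generic $\xi$, the number $f^*$ is a limit of values of $f$ at complex solutions of $\nabla f=\varepsilon\xi$ as $\varepsilon\to0$; or every real point at which $f$ is close enough to $f^*$ lies on a real line along which $f$ is constant. Nothing is assumed about the singularities of $f$, at finite distance or at infinity. The lines are limits of holomorphic discs, obtained by Gromov's continuity method.

Safey El Din's 2008 optimization method uses a single polar curve, and its justification was later found to be incorrect. Our theorem shows that it nevertheless finds the optimum whenever the level sets of $f$ are not ruled by lines. It can fail when they are. For polynomials bounded below, we describe all failures in three variables, and we determine the degrees and dimensions in which failures with a nonzero Hessian determinant exist.

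**Categories and Subject Descriptors:** I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Global optimization, polar curves, asymptotic critical values, ruled hypersurfaces, holomorphic discs

## 1. INTRODUCTION

Throughout, $f\in\mathbb R[X_1,\ldots,X_n]$ has degree $D\ge1$, with $n\ge 2$, and $f^*=\inf_{\mathbb R^n}f$. We ask when $f^*$ can be read from the *polar curve*
$$\Gamma_\xi=\{x\in\mathbb C^n\mid \nabla f(x)=\varepsilon\xi\ \text{ for some }\varepsilon\ne0\}$$
of one generic vector $\xi$.

**Motivation and description of the problem.** The algorithm of Safey El Din [16] first builds a finite list of candidates for the optimum. The list consists of the critical values of $f$ and the finite limits of $f$ along the unbounded branches of $\Gamma_\xi$. The optimum is then selected by testing whether some real level sets are empty.

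The justification was that a finite optimum is a generalized critical value in the sense of [9], and that the list contains all such values [15, 16]. Jelonek and Tibăr [8] showed that the second claim is false. Their counterexample, $x+x^2y$ viewed in three variables, has a missing variable, an empty polar curve and no finite optimum. So it leaves a question unanswered. *Optimization needs only one of the generalized critical values. Can the polar curve miss that one, and if so, for which polynomials?*

**Main results.** A *level line* of $f$ is a line on which $f$ is constant. We call $f$ *ruled* if every point of $\mathbb C^n$ lies on a complex level line. Theorems 2 and 3 give the following answer.

*Assume that $f^*$ is finite. Then at least one of these statements holds.*

1. *For generic $\xi$, there are $x_k\in\mathbb C^n$ and $0\neq\varepsilon_k\to0$ with $\nabla f(x_k)=\varepsilon_k\xi$ and $f(x_k)\to f^*$. If $f^*$ is not attained, $f$ tends to $f^*$ along an unbounded branch of $\Gamma_\xi$.*
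2. *For some $\rho>0$, the set $\{x\in\mathbb R^n\mid f(x)<f^*+\rho\}$ is a union of real level lines. In particular, $f$ is ruled.*

Thus the method of [16] is correct for every polynomial that is not ruled. For these polynomials the critical locus need not even be computed, since the square system $\nabla f=\varepsilon\xi$ suffices (Theorem 4). A single point lying on no level line certifies that $f$ is not ruled.

The exception does occur. The polynomial
$$x^2+(xy+x^2z-1)^2$$
has a nonzero Hessian determinant and infimum $0$, and $0$ is not in the list of [16]. In three variables, a finite infimum that is not a critical value is missed exactly when $f=g(x,a(x)y+b(x)z)$ in suitable linear coordinates, with $a,b$ coprime (Theorem 5). For polynomials bounded below with a nonzero Hessian determinant, failures exist exactly when $n\ge3$, $D\ge4$ is even and $(n,D)\ne(3,4)$ (Theorem 6).

The result is specific to extremal values: a polynomial that is not ruled can have other generalized critical values that the polar curve misses (Example 3). The infimum may also be seen only by non-real branches of the curve (Example 4).

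**Related works.** The general methods that followed [16] use more than the curve $\Gamma_\xi$. Those of [7, 5, 8] use the polar curves of a whole flag of linear sections. The super-polar curve of [8] involves the products $X_i\partial_jf$, and [1] gives another elimination scheme for asymptotic critical values. The closest result we know on $\Gamma_\xi$ alone is [8, Theorem 2.9], by which it detects isolated singularities at infinity. Limits of critical points of linear perturbations are studied in [10, 11]. To our knowledge, the link with level lines is new.

The tools of Section 3 come from symplectic geometry. Producing holomorphic discs by a continuity argument, with compactness supplied by exactness, is Gromov's method [6]; see also [12]. Boundary conditions obtained by parallel transport in a fibration are used by Seidel [17]. Nonlinear Riemann–Hilbert problems of this shape appear in [4]. That a Stein manifold lacking handles of top index tends to be covered by rational curves is a known principle, found for instance in [2]. We give a direct proof of what we need, and assume no symplectic background.

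**Conclusions and perspectives.** Level lines are the only obstruction to computing an infimum from one polar curve. We do not classify the failures for $n\ge4$. Nor do we know whether, in case of failure, real level lines pass through all real points. We claim no improved worst-case complexity bound.

**Plan of the paper.** Section 2 studies the values seen by the polar curve. Section 3 constructs holomorphic discs. Section 4 proves the main theorems and gives the algorithm. Section 5 treats three variables, and Section 6 contains the examples.

## 2. POLAR VALUES AND THEIR PROPERTIES

We write $\nabla f=(\partial_1f,\ldots,\partial_nf)$ and $\xi\cdot x=\sum\xi_jx_j$, and $\|\cdot\|$ is the Hermitian norm. *Generic* means outside a proper algebraic subset. The finite set of complex critical values of $f$ is $K_0(f)$.

**DEFINITION 1.** *Consider the sequences $x_k\in\mathbb C^n$ with $\nabla f(x_k)=\varepsilon_k\xi$ and $\varepsilon_k\ne0$. Let $S_\xi$ be the set of finite limits of $f(x_k)$ when $\varepsilon_k\to0$, and $J_\xi$ the set of finite limits of $f(x_k)$ when $\|x_k\|\to\infty$.*

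*A number $c$ is a* polar value *if $c\in S_\xi$ for generic $\xi$. It is a* polar value at infinity *if $c\in J_\xi$ for generic $\xi$. We denote these two sets by $P(f)$ and $P_\infty(f)$.*

For generic $\xi$, the set $\Gamma_\xi$ is a generic fibre of $x\mapsto[\nabla f(x)]\in\mathbb P^{n-1}$. It therefore has dimension at most one, and $S_\xi$ and $J_\xi$ are finite.

The first lemma is a variant of the computation behind projective biduality.

**LEMMA 1.** *Let $F_\eta=F+\eta G$ with $F,G\in\mathbb C[X_1,\ldots,X_n]$. Let $\Lambda\subset\mathbb P^{n-1}\times\mathbb P^{n-1}$ be the set of limits of $([x_k],[\nabla F_{\eta_k}(x_k)])$, where*
$$\|x_k\|\to\infty,\quad 0\ne\eta_k\to0,\quad F_{\eta_k}(x_k)=0,\quad\nabla F_{\eta_k}(x_k)\ne0 .$$
*Then $\Lambda$ is compact, and for generic $[\xi]$ it contains no pair $([v],[\xi])$ with $\xi\cdot v=0$.*

PROOF. Consider the triples $(x,\eta,[\nabla F_\eta(x)])$ with $\eta\neq0$, $F_\eta(x)=0$ and $\nabla F_\eta(x)\ne0$. Their closure $Y$ in $\mathbb P^n\times\mathbb C\times\mathbb P^{n-1}$ is empty or of pure dimension $n$. The set $\Lambda$ is the part of $Y$ where $\eta=0$ and $x$ is at infinity, so it is projective of dimension at most $n-1$.

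Suppose that the last assertion fails. Then the normalization of $Y$ contains a divisor $E$ that lies over $\Lambda\cap\{\xi\cdot v=0\}$ and dominates the last factor. Near a generic point of $E$ there are holomorphic coordinates $(a,\tau)=(a_2,\ldots,a_n,\tau)$ in which
$$\xi=(1,a_2,\ldots,a_n),\qquad \eta=\tau^m,\qquad x=\tau^{-k}(v(a)+O(\tau)),\quad v(a)\ne0 .$$
Differentiating $F_\eta(x)=0$ with respect to $a_j$ gives $\xi\cdot\partial x/\partial a_j=0$, hence $\xi\cdot\partial v/\partial a_j=0$. Differentiating $\xi\cdot v=0$ now gives $v_j=0$ for $j\ge2$. Then $v_1=\xi\cdot v=0$ as well, a contradiction. □

**LEMMA 2.** *(a) If $c\notin P(f)$, then $c\notin S_\xi$ for generic $\xi$.*

*(b) If $c\notin P_\infty(f)$, then for generic $[\xi]$ there is no sequence of non-critical points with $\|x_k\|\to\infty$, $f(x_k)\to c$ and $[\nabla f(x_k)]\to[\xi]$.*

*(c) The set $P(f)$ is finite and contains $P_\infty(f)$.*

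PROOF. For a constructible set, the Zariski and Euclidean closures agree, and taking the closure commutes with passing to a generic fibre of a morphism.

(a) Let $Y$ be the closure of $\{(\xi,\varepsilon,f(x))\mid\nabla f(x)=\varepsilon\xi,\ \varepsilon\ne0\}$. For generic $\xi$ we have $S_\xi=\{c\mid(\xi,0,c)\in Y\}$. For fixed $c$, the condition $(\xi,0,c)\in Y$ is algebraic in $\xi$. It either always holds or fails generically.

(b) Take the closure of the graph of $([\nabla f],f)$ in $\mathbb P^n\times\mathbb P^{n-1}\times\mathbb C$. Its part at infinity projects onto a closed algebraic set $\Sigma\subset\mathbb P^{n-1}\times\mathbb C$. A sequence as in (b) exists exactly when $([\xi],c)\in\Sigma$. For generic $\xi$ we have $J_\xi=\{c\mid([\xi],c)\in\Sigma\}$, and we conclude as in (a).

(c) A countable subset of $P(f)$ lies in $S_\xi$ for all $\xi$ outside countably many proper algebraic subsets. Hence $P(f)$ is finite.

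Let $c\in P_\infty(f)$ and let $\xi$ be generic. There is a branch $x(\tau)=\tau^{-k}(v+O(\tau))$ of $\Gamma_\xi$, with $k\ge1$ and $v\neq 0$, along which $f\to c$. The set $\Gamma_\xi\cap\{f=c\}$ is finite, being a generic fibre of a map between varieties of dimension $n-1$. So $f\not\equiv c$ on the branch, and Lemma 1 for $f-c+\eta$ gives $\xi\cdot v\ne0$. In the identity
$$\frac{d}{d\tau}f(x(\tau))=\varepsilon(\tau)\ \xi\cdot x'(\tau)$$
the left side is bounded and $\xi\cdot x'(\tau)\to\infty$. Thus $\varepsilon(\tau)\to0$ and $c\in S_\xi$. □

**REMARK 1.** The list of [16] is $K_0(f)\cup J_\xi$. By Lemma 2(b), it contains a given $c$ for generic $\xi$ if $c\in K_0(f)\cup P_\infty(f)$, and it omits $c$ for generic $\xi$ otherwise. The algorithm skips $J_\xi$ when the Hessian determinant is identically zero. This loses no polar value: $\nabla f$ is then not dominant, so $S_\xi=\emptyset$ for generic $\xi$.

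## 3. CONSTRUCTING HOLOMORPHIC DISCS IN A REAL HYPERSURFACE

Let $F\in\mathbb R[X_1,\ldots,X_n]$ and $\nabla'F=(\partial_2F,\ldots,\partial_nF)$. On the open subset $\{\nabla'F\ne0\}$ of $\mathbb C^n$, consider the smooth vector field
$$V=\Big(1,\ -\partial_1F\ \frac{\overline{\nabla'F}}{\|\nabla'F\|^2}\Big),\qquad \|V\|=\frac{\|\nabla F\|}{\|\nabla'F\|}.$$
It is real at real points and satisfies $dF(V)=0$. It is Hermitian-orthogonal to $\ker dF\cap\ker dx_1$.

For $s=\sigma+i\tau$, let $\Psi(s,q)$ be the point reached from $q$ by following $V$ for time $\sigma$ and then $iV$ for time $\tau$, when these trajectories exist. Its first coordinate is $q_1+s$, and $F(\Psi(s,q))=F(q)$.

**THEOREM 1.** *Let $M$ be a compact, relatively open subset of $\{x\in\mathbb R^n\mid F(x)=0,\ x_1=a\}$. Let $r>0$ and $Q=\{\sigma+i\tau\mid|\sigma|\le2r,\ 0\le\tau\le2r\}$. Assume that $\Psi$ is defined on $Q\times M$, and that $\|V\|\le L$ on $N=\Psi(Q\times M)$. Then for every $p\in M$ there is a holomorphic map $w:\{|s|<r\}\to\mathbb C^n$ such that*
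$$w(0)=p,\qquad w_1(s)=a+s,\qquad F(w(s))=0,\qquad\|\operatorname{Im}w(s)\|\le L\,|\operatorname{Im}s| .$$

The proof occupies this section. We may take $a=0$, and we identify the real hyperplane $x_1=0$ with $\mathbb R^{n-1}$. Since $\nabla'F\ne0$ on $M$, the set $M$ is a compact smooth hypersurface of $\mathbb R^{n-1}$.

The map $\Psi$ is defined on $Q'\times U$, for an open rectangle $Q'\supset Q$ and an open neighbourhood $U$ of $M$ in $\mathbb R^{n-1}$. We choose $U$ with $U\cap\{F=0\}=M$. Write $\Psi(s,q)=(s,\psi(s,q))$, and let $\omega=\sum d\operatorname{Re}x_j\wedge d\operatorname{Im}x_j$.

**LEMMA 3.** *(a) If $U$ is small enough, $\partial\psi/\partial q\in GL_{n-1}(\mathbb C)$ on $Q\times U$.*

*(b) There are a smooth form $\vartheta$ on $\mathbb C^n$ with $d\vartheta=\omega$ and a constant $C$ with the following properties. An absolutely continuous path $\gamma$ in $N$, with first coordinate $\gamma_1$, satisfies*
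$$\Big|\int_\gamma\vartheta\Big|\le C\operatorname{length}(\gamma_1).\tag{1}$$
*An absolutely continuous path $\gamma$ in the convex hull of $N$, from $x\in N$ to $y\in N$, satisfies*
$$\Big|\int_\gamma\vartheta\Big|\le C|y_1-x_1|+C\operatorname{length}(\gamma)^2.\tag{2}$$

PROOF. The form $\theta=-\sum\operatorname{Im}x_j\,d\operatorname{Re}x_j$ satisfies $d\theta=\omega$ and vanishes on $\mathbb R^n$. Let $\gamma$ be a smooth loop in $M$ and let $s=\sigma+i\tau\in Q'$. The flow of $iV$ sweeps out a cylinder from the real loop $\Psi(\sigma,\gamma)$ to $\Psi(s,\gamma)$. Its tangent planes are spanned by $iV$ and a vector of $\ker dF\cap\ker dx_1$, so $\omega$ vanishes on it. By Stokes' theorem, $\theta$ has integral zero on $\Psi(s,\gamma)$. Hence $\theta$ is exact on the manifold $N_s=\Psi(s,M)$.

(a) In particular, $\omega$ vanishes on each tangent space $T$ of $N_s$, so $T\cap iT=0$. By dimension, $T+iT=\ker dF\cap\ker dx_1$. Since $\Psi$ preserves $F$, a real vector transverse to $M$ is sent outside $\ker dF$. So the columns of $\partial\psi/\partial q$ span $\mathbb C^{n-1}$ on $Q\times M$, and therefore nearby.

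(b) The map $\Psi$ embeds $Q'\times M$ as a submanifold $N'$ of $\mathbb C^n$. Integrate $\theta$ along each $N_s$, starting from the images of fixed base points of the components of $M$. This gives a smooth function $h$ on $N'$ with $dh=\theta$ along each $N_s$. Extend $h$ from a neighbourhood of $N$ in $N'$ to a smooth function on $\mathbb C^n$, and put $\vartheta=\theta-dh$.

At $x\in N$, the form $\vartheta$ vanishes on the kernel of the surjection $dx_1:T_xN'\to\mathbb C$. By compactness, $|\vartheta_x(\zeta)|\le C|\zeta_1|$ for $\zeta\in T_xN'$. This gives (1).

For $x,y\in N$, the vector $y-x$ is within $C\|y-x\|^2$ of $T_xN'$. Hence $|\vartheta_x(y-x)|\le C|y_1-x_1|+C\|y-x\|^2$. Since $\vartheta$ is Lipschitz on the convex hull of $N$, the integral $\int_\gamma\vartheta$ differs from $\vartheta_x(y-x)$ by at most $C\operatorname{length}(\gamma)^2$. This gives (2). □

**The boundary value problem.** Let $\Delta$ be the unit disc and $\mathbb T$ its boundary. Choose a compact convex set $\Omega\subset Q$ with smooth boundary that contains the half-disc $\{|s|\le r,\ \operatorname{Im}s\ge0\}$. Let $\varphi:\overline\Delta\to\Omega$ be a Riemann map with $\varphi(1)=0$. It is smooth up to the boundary.

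We use the Sobolev space $W^{1,2}$ on $\mathbb T$. It is a Banach algebra of continuous functions, on which composition with a smooth map is smooth. Let $\Pi$ be the projection onto the Fourier modes of negative index, and let $\mathcal H_-=\Pi\,W^{1,2}(\mathbb T,\mathbb C^{n-1})$.

The maps with values in $U$ form an open subset of $W^{1,2}(\mathbb T,\mathbb R^{n-1})$. Let $\mathcal U$ be its connected component containing the constant map $p$. Define the smooth map
$$\Phi:[0,1]\times\mathcal U\to\mathcal H_-\times\mathbb R^{n-1},\qquad\Phi(\lambda,v)=\big(\Pi\,\psi(\lambda\varphi,v),\ v(1)-p\big).$$
At $\lambda=0$ it equals $(\Pi v,\,v(1)-p)$. Since $v$ is real, this is the restriction of an affine isomorphism.

Suppose that $\Phi(\lambda,v)=0$. Then $u=\Psi(\lambda\varphi,v)$ extends holomorphically to $\Delta$, and $u(1)=p$. The function $F\circ u$ is real on $\mathbb T$, so it is constant and equals $F(p)=0$. Therefore $v(\mathbb T)\subset M$ and $u(\mathbb T)\subset N$. By the maximum principle, $u(\overline\Delta)$ lies in the convex hull of $N$.

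**LEMMA 4.** *The map $\Phi$ is Fredholm of index $1$.*

PROOF. For $A:\mathbb T\to GL_{n-1}(\mathbb C)$, let $T_Ah=\Pi(Ah)$, where $h$ is real-valued. The commutator $[\Pi,A]$ has finite rank when $A$ is a trigonometric polynomial. By approximation, it is compact on $L^2$ when $A$ is continuous, and on $W^{1,2}$ when $A\in W^{1,2}$.

Modulo compact operators, $T_A$ is thus $\Pi$ followed by $\Pi A\Pi$, and the latter has the inverse $\Pi A^{-1}\Pi$. The projection $\Pi$ maps the real functions onto the range of $\Pi$, with the constants as kernel. So $T_A$, with values in that range, is Fredholm in both settings.

The derivative of $\Phi$ in $v$ is $h\mapsto(T_Ah,h(1))$ with $A=(\partial\psi/\partial q)(\lambda\varphi,v)$. It is Fredholm by Lemma 3(a). Its index is $0$ at $\lambda=0$, hence everywhere by connectedness. The variable $\lambda$ adds one. □

**LEMMA 5.** *The set $Z=\Phi^{-1}(0)$ is compact.*

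PROOF. We first show that the discs $u$ attached to points of $Z$ are equicontinuous. All constants below are independent of the point of $Z$ and of $z_0\in\mathbb T$. Put
$$E(\varrho)=\int_{\Delta\cap\{|z-z_0|<\varrho\}}\|u'\|^2=\int_{\Delta\cap\{|z-z_0|<\varrho\}}u^*\omega,\qquad 0<\varrho\le2 .$$
Stokes' theorem applies for $\varrho=2$ and for almost every $\varrho$. Indeed, the dilates of $u$ converge to $u$ in $W^{1,2}$, both on $\mathbb T$ and on $\Delta$. By (1), $E(2)\le C$.

For $\varrho<2$, the domain is bounded by an arc of $\mathbb T$ of length $O(\varrho)$ and by the arc $\Delta\cap\{|z-z_0|=\varrho\}$. Let $l$ be the length of the image of the second arc under $u$. Since $u_1=\lambda\varphi$ is uniformly Lipschitz, (1) and (2) give $E(\varrho)\le C\varrho+Cl^2$. By Cauchy–Schwarz, $l^2\le2\pi\varrho E'(\varrho)$.

So the absolutely continuous function $\tilde E=E+\varrho$ satisfies $\tilde E\le K\varrho\tilde E'$ almost everywhere, for a constant $K\ge1$. Then $\varrho^{-1/K}\tilde E$ is non-decreasing, and $E(\varrho)\le C\varrho^{1/K}$. The mean value inequality on the disc of centre $z$ and radius $1-|z|$ gives
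$$\|u'(z)\|\le C(1-|z|)^{-1+1/(2K)}.$$
By the Hardy–Littlewood lemma [3, Theorem 5.1], the maps $u$ are uniformly Hölder of exponent $1/(2K)$ on $\overline\Delta$. Since $\Psi^{-1}:N\to Q\times M$ is uniformly continuous, the maps $v$ are equicontinuous too.

Now let $(\lambda_k,v_k)\in Z$. After passing to a subsequence, $\lambda_k$ converges and $v_k$ converges uniformly. Differentiating the equation along $\mathbb T$ gives
$$\Pi(A_k\dot v_k)=-\Pi b_k .$$
Here $A_k=(\partial\psi/\partial q)(\lambda_k\varphi,v_k)$ converges uniformly to an invertible $A$. The term $b_k$, which comes from differentiating $\lambda_k\varphi$, also converges uniformly.

The operator $v\mapsto T_A\dot v$, from $W^{1,2}$ to $L^2$, has closed range and finite-dimensional kernel. Hence
$$\|v\|_{W^{1,2}}\le C\big(\|T_A\dot v\|_{L^2}+\|v\|_\infty\big).\tag{3}$$
We have $T_A\dot v_k=\Pi((A-A_k)\dot v_k)-\Pi b_k$ and $\|A-A_k\|_\infty\to0$. So (3) shows that $v_k$ is bounded in $W^{1,2}$. Then $T_A\dot v_k$ converges in $L^2$, and (3) shows that $v_k$ is a Cauchy sequence in $W^{1,2}$. The limit takes its values in $M$ and gives a point of $Z$. □

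PROOF OF THEOREM 1. We use two results of Smale [18]: a smooth Fredholm map between separable Banach manifolds is locally proper, and its regular values are dense.

Suppose that $Z$ has no point with $\lambda=1$. By Lemma 5, $Z$ has a closed neighbourhood $W\subset[0,1)\times\mathcal U$ on which $\Phi$ is proper. The frontier of $W$ in $[0,1]\times\mathcal U$ has a closed image, which avoids $0$. For a regular value $e$ close to $0$, the set $W\cap\Phi^{-1}(e)$ is therefore a compact one-dimensional manifold, whose boundary is its part with $\lambda=0$. Since $\Phi(0,\cdot)$ is the restriction of an affine isomorphism, this boundary is a single point. That is impossible.

So there is a disc $u$ with $\lambda=1$. Put $w=u\circ\varphi^{-1}$ on $\Omega$. For $s\in\partial\Omega$, the point $w(s)\in N_s$ is reached from a real point in time $\operatorname{Im}s$, at speed at most $L$. Hence the subharmonic function $\|\operatorname{Im}w(s)\|-L\operatorname{Im}s$ is non-positive on $\partial\Omega$, and so on $\Omega$. In particular, $w$ is real on $[-r,r]$. Schwarz reflection extends it to $|s|<r$ with the stated properties. □

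## 4. THE MAIN THEOREMS AND THE ALGORITHM

We also allow local infima. Let $\beta\in\mathbb R\cup\{+\infty\}$, let $\mathcal C$ be a connected component of $\{x\in\mathbb R^n\mid f(x)<\beta\}$, and assume that $c=\inf_{\mathcal C}f$ is finite. For $\beta=+\infty$ we have $c=f^*$.

**THEOREM 2.** *Assume that $c$ is not attained on $\mathcal C$ and that $c\notin P_\infty(f)$. Then there is $\rho>0$ such that every $p\in\mathcal C$ with $f(p)<c+\rho$ lies on a real level line.*

PROOF. For a real unit vector $\xi$ and $\zeta\in\mathbb C^n\setminus\{0\}$, put $\nu_\xi(\zeta)=\|\zeta\|/\operatorname{dist}(\zeta,\mathbb C\xi)\in[1,\infty]$. This function is continuous in $(\xi,[\zeta])$, and it is infinite only when $[\zeta]=[\xi]$. For $\xi=(1,0,\ldots,0)$, the field of Section 3 has norm $\nu_\xi(\nabla F)$.

*Step 1: the choice of $\rho$.* Apply Lemma 2(b) to a generic real unit vector. We obtain a neighbourhood $\mathcal A$ of it in the real unit sphere, and constants $R,L_0,\rho>0$, such that
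$$\nu_\xi(\nabla f(x))<L_0\quad\text{if }\ \xi\in\mathcal A,\ \ \|x\|\ge R,\ \ |f(x)-c|\le\rho,\ \ \nabla f(x)\ne0 .\tag{4}$$
Here $x$ ranges over $\mathbb C^n$. Put $R_1=(L_0+2)R$.

Decrease $\rho$ so that $c+\rho<\beta$ and $(c,c+\rho]\cap K_0(f)=\emptyset$. The set $\mathcal C\cap\{f\le c+\rho\}$ is then closed. Since $c$ is not attained, we may decrease $\rho$ again so that this set avoids the ball $\|x\|\le R_1$. Fix $p\in\mathcal C$ with $t=f(p)<c+\rho$.

*Step 2: making the real locus compact.* Let $G=\kappa+\sum X_j^2$, where $\kappa>0$ is chosen so that $0$ is a regular value of $G$ on the smooth complex hypersurface $f=t$. Put $F_\eta=f-t+\eta G$.

For all but finitely many $\eta$, the gradient $\nabla F_\eta$ has no zero on $\{F_\eta=0\}$. Where $G=0$, this follows from the choice of $\kappa$. Elsewhere it holds because $(t-f)/G$ has finitely many critical values.

For $\eta>0$, let $M_\eta=\mathcal C\cap\{F_\eta=0\}$. On this set $c<f<t$ and $\eta G<t-c$. So $M_\eta$ is compact, it lies in $\|x\|>R_1$, and it is open in the real zero set of $F_\eta$. Since $\nabla f(p)\ne0$, there are points $p_\eta\in M_\eta$ tending to $p$ as $\eta\to0$.

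Choose $\xi\in\mathcal A$ satisfying the conclusion of Lemma 1 for $F_\eta$. After a real orthogonal change of coordinates, $\xi=(1,0,\ldots,0)$. Since $\Lambda$ is compact, there is $L\ge L_0$ such that
$$\nu_\xi(\zeta)<L\quad\text{for all }([v],[\zeta])\in\Lambda\text{ with }v_1=0.\tag{5}$$

*Step 3: bounding the field.* Fix $r>0$ and put
$$W_\eta=\{x\in\mathbb C^n\mid F_\eta(x)=0,\ \|x\|\ge R,\ |x_1-p_1|\le3r\}.$$
We claim that, for small $\eta>0$, the function $\nu_\xi(\nabla F_\eta)$ is at most $L$ on $W_\eta$, and at most $L_0$ on $W_\eta\cap\{\|x\|\le R_1\}$.

Otherwise there are counterexamples $x_k$ with $\eta_k\to0$. A finite limit point of $x_k$ would satisfy $f=t$ and contradict (4). So $\|x_k\|\to\infty$, and it is the first bound that fails. The first coordinates of the $x_k$ are bounded, so a subsequence produces a point of $\Lambda$ that contradicts (5).

*Step 4: the flows exist.* Let $M$ be the slice of $M_\eta$ by the hyperplane $x_1=\text{const}$ through $p_\eta$. We check the hypotheses of Theorem 1 for $F_\eta$, with $\eta$ small.

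The field $V$ is smooth and bounded by $L$ on the closed set $W_\eta$. The trajectories defining $\Psi$ on $Q\times M$ keep $F_\eta=0$ and $|x_1-p_1|<3r$. So it suffices to show that they never reach the sphere $\|x\|=R$.

The trajectory of $V$ is real. It stays in $M_\eta$, where $\|x\|>R_1$. Suppose that the subsequent trajectory of $iV$ first reaches $\|x\|=R$ at time $\tau$. Then $\tau=\operatorname{Im}x_1\le R$. But the trajectory has crossed the shell $R\le\|x\|\le R_1$ at speed at most $L_0$, so $\tau\ge(R_1-R)/L_0>R$. This is a contradiction.

*Step 5: passing to the limit.* Apply Theorem 1 at $p_\eta$ for $r=1,2,\ldots$, with $\eta=\eta(r)\to0$. The constant $L$ does not depend on $r$. The resulting maps have locally uniformly bounded imaginary parts, and their values at $0$ tend to $p$. So a subsequence converges locally uniformly to an entire map $w$ with
$$w(0)=p,\quad w_1(s)=p_1+s,\quad f(w(s))=t,\quad\|\operatorname{Im}w(s)\|\le L|\operatorname{Im}s| .$$
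A harmonic function of linear growth is affine. Hence $w(s)=p+sv$, where $v$ is real and $v_1=1$. □

The attained case follows by sending the minimum to infinity with two more variables.

**THEOREM 3.** *If $c\notin P(f)$, the conclusion of Theorem 2 holds, whether or not $c$ is attained.*

PROOF. By Lemma 2(c), we can choose $\kappa>0$ with $c-\kappa\notin P(f)$. Put
$$w=yz-1,\qquad g=y^2+w^2,\qquad\tilde f(x,y,z)=f(x)+\kappa g(y,z).$$

We first show that $c\notin P(\tilde f)$. Consider solutions of $\nabla g=2\delta(\alpha_1,\alpha_2)$, with $\alpha$ fixed and $\delta\to0$. They satisfy
$$yw=\delta\alpha_2,\qquad y^2+w(w+1)=\delta\alpha_1y .$$
By the first equation, $y\to0$ or $w\to0$ along a subsequence. In both cases the second equation gives $y\to0$ and $w(w+1)\to0$. So $g$ tends to $0$ or $1$ along a further subsequence. If $c$ were in $P(\tilde f)$, the set $S_\xi$ of $f$ would thus contain $c$ or $c-\kappa$ for generic $\xi$. This contradicts Lemma 2(a). Hence $c\notin P(\tilde f)$, and $c\notin P_\infty(\tilde f)$ by Lemma 2(c).

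The points $(p,1/z,z)$ with $p\in\mathcal C$, $z>0$ and $f(p)+\kappa/z^2<\beta$ form a connected set. Let $\tilde{\mathcal C}$ be the component of $\{\tilde f<\beta\}$ containing it. This component projects into $\mathcal C$, and $g>0$ on $\mathbb R^2$. So $\tilde f$ has the unattained infimum $c$ on $\tilde{\mathcal C}$.

Let $\rho$ be given by Theorem 2 for $\tilde f$, and let $p\in\mathcal C$ satisfy $f(p)<c+\rho$. For large $z$, a real level line of $\tilde f$ passes through $(p,1/z,z)$. It lies in $\tilde{\mathcal C}$, where $f\ge c$. So the polynomials $f$, $y$ and $yz-1$ are bounded on it, hence constant. Since $y\ne0$, the coordinate $z$ is constant too. The line therefore projects onto a level line of $f$ through $p$. □

**Testing for level lines.** For $p\in\mathbb C^n$, let $\mathcal L_p\subset\mathbb C^n$ be the cone of common zeros of the homogeneous components of $v\mapsto f(p+v)-f(p)$. Its nonzero elements are the directions of the level lines through $p$.

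The condition $\mathcal L_p\ne\{0\}$ is Zariski-closed in $p$, since $\mathbb P^{n-1}$ is complete. In Theorems 2 and 3 it holds on a non-empty open subset of $\mathbb R^n$. Hence *the conclusion of these theorems implies that $f$ is ruled.*

Suppose that $f$ is not ruled, and apply this to $f$ and $-f$. For generic $\xi$, the list $K_0(f)\cup J_\xi$ then contains every finite endpoint of the interval $f(\mathbb R^n)$. This is all that the emptiness tests of [16] require.

For $D<n$ every polynomial is ruled over $\mathbb C$, so it is useful to retain some real information. Let $f_D$ be the leading form of $f$, and put
$$\mathcal L'_p=\mathcal L_p\cap\{\nabla f_D=0\}.$$
If $f$ is bounded below, then $f_D\ge0$ on $\mathbb R^n$. The direction of a real level line is a real zero of $f_D$, hence a zero of $\nabla f_D$. By Theorem 3 and the same closedness argument,
$$f^*\text{ finite and }f^*\notin P(f)\quad\Longrightarrow\quad\mathcal L'_p\ne\{0\}\ \text{ for all }p\in\mathbb C^n.\tag{6}$$

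> **ONECURVEINFIMUM**
>
> **Input:** a non-constant $f\in\mathbb Q[X_1,\ldots,X_n]$ and a point $p\in\mathbb Q^n$.
> **Output:** $f^*$, or `fail`.
>
> - If $\mathcal L'_p\ne\{0\}$, return `fail`.
> - Choose $\xi\in\mathbb Q^n$ at random. Compute the minimal polynomial $\chi(\varepsilon,T)$ of $f$ modulo $\langle\nabla f-\varepsilon\xi\rangle$ over $\mathbb Q(\varepsilon)$, scaled to be primitive in $\mathbb Q[\varepsilon][T]$.
> - Let $e_1<\dots<e_m$ be the real roots of $\chi(0,T)$. Choose rationals $r_0<e_1<r_1<\dots<e_m<r_m$.
> - Find the least $j$ for which $f=r_j$ has a real solution. Return $-\infty$ if $j=0$, and $e_j$ otherwise.

**THEOREM 4.** *If $\mathcal L'_p=\{0\}$ and $\xi$ is generic, this algorithm returns $f^*$, and $\deg_T\chi\le(D-1)^n$.*

PROOF. Since $\dim\Gamma_\xi\le1$, the ideal is zero-dimensional or the unit ideal over $\mathbb Q(\varepsilon)$. The degree bound is Bézout's. The polynomial $\chi(0,T)$ is nonzero and vanishes on $S_\xi$. By (6) for $f$ and $-f$, it vanishes at every finite endpoint of the unbounded interval $f(\mathbb R^n)$. So $r_0$ is a value of $f$ if $f^*=-\infty$. Otherwise $f^*=e_j$ for some $j$, and $r_j$ is the first of the rationals that is a value of $f$. □

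For ruled polynomials, the size of $\mathcal L_p$ bounds how many of the polar curves of [7, 5, 8] are needed.

**COROLLARY 1.** *Assume that $f^*$ is finite and that $\dim\mathcal L_p\le k\le n-2$ for some $p\in\mathbb R^n$. Let $\mathbb R^n=H_0\supset\dots\supset H_k$, where each $H_{j+1}$ is a generic hyperplane of $H_j$ through $p$. Then $f^*\in K_0(f)\cup\bigcup_{j=0}^kP_\infty(f|_{H_j})$.*

PROOF. Suppose not. Then $f^*$ is not attained. Assume that $\inf_{H_j}f=f^*$, which is true for $j=0$. Theorem 2 gives real level lines in $H_j$ whose values tend to $f^*$, and we may assume that their directions converge. A hyperplane not parallel to the limit direction meets all but finitely many of them. So $\inf_{H_{j+1}}f=f^*$.

Theorem 2 therefore applies to $f|_{H_k}$, which must be ruled. But $k$ generic hyperplanes cut the cone $\mathcal L_p$ down to $\{0\}$, a contradiction. □

## 5. POLYNOMIALS IN THREE VARIABLES

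**THEOREM 5.** *Let $n=3$, and assume that $f^*$ is finite and not in $K_0(f)$. Then $f^*\notin P_\infty(f)$ if and only if, after a real linear change of coordinates,*
$$f=g\big(x,\ a(x)y+b(x)z\big),$$
*where $g$ is a real polynomial and $a,b\in\mathbb R[x]$ are coprime.*

PROOF. *Sufficiency.* We show that $P(f)\subset K_0(f)$, which is enough by Lemma 2(c). Write $v=ay+bz$, so that $\partial_yf=a\,\partial_vg$ and $\partial_zf=b\,\partial_vg$. For generic $\xi$, the points of $\Gamma_\xi$ satisfy $\partial_vg\ne0$ and $\xi_3a(x)=\xi_2b(x)$.

Let $c\in P(f)$, and take a sequence showing that $c\in S_\xi$. We may assume that $x=x_0$ is constant along it. The polynomial $g(x_0,\cdot)$ is not constant, so $v$ is bounded. In the limit we obtain a point $(x_0,v_0)$ where $g=c$ and $\partial_vg=0$.

Since $x_0$ determines $[\xi_2:\xi_3]$, infinitely many $x_0$ occur. So $\{g=c,\ \partial_vg=0\}$ contains a curve on which $x$ is not constant. Differentiating $g=c$ along it gives $\partial_xg=0$. The map $(x,y,z)\mapsto(x,v)$ is onto, hence $c\in K_0(f)$.

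*Necessity.* The infimum is not attained, so $f$ is ruled by Theorem 2. By the Bertini–Krull theorem [14, Chapter 3], $f=q(h)$, where $q$ is univariate and $h-t$ is irreducible for generic $t\in\mathbb C$. The polynomial $h$ is unique up to an affine transformation, so $h$ and $q$ can be taken real. They give the same level lines for $f$ and $h$.

If $\deg h\le2$, then $h(\mathbb R^3)$ is closed and $f^*$ is attained. Hence $\deg h\ge3$. It is classical that an irreducible surface with two lines through a generic point is a plane or a quadric. So a generic point of $\mathbb C^3$ lies on exactly one level line. Such families of lines were classified by Kummer; we argue directly.

The direction of the level line defines a rational map $\delta:\mathbb C^3\dashrightarrow\mathbb P^2$. It commutes with conjugation, and its image lies in the curve $f_D=0$. If $\delta$ is constant, we are done with $a=1$ and $b=0$.

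Otherwise, Stein factorization and Lüroth's theorem give $\delta=\delta'\circ(A/B)$. Here $\delta':\mathbb P^1\to\mathbb P^2$ is non-constant, $A$ and $B$ are coprime polynomials, and $A-eB$ is irreducible for generic $e$. The map $\delta$ is constant along a generic level line, hence so is $A/B$. Thus, for generic $e$, the surface $Y_e=\{A=eB\}$ is a cylinder of direction $\delta'(e)$, and its rulings are level lines.

Suppose that $\{A=B=0\}$ is not empty. It then contains an irreducible curve $Z$. Let $\mathcal K$ be the affine cone over $\delta'(\mathbb P^1)$. For each $p\in Z$, the polynomial $h$ is constant on $p+\mathcal K$. For generic $e$, the rulings through $Z$ are dense in $Y_e$. So these cones fill a dense subset of $\mathbb C^3$, and a generic level surface of $h$ is one of them. A smooth cone is a plane, which contradicts $\deg h\ge3$.

The cylinders $Y_e$ are therefore pairwise disjoint. Take two generic ones, and a nonzero linear form $\pi$ vanishing on their two directions. Two rulings, one from each, with the same value of $\pi$ would be coplanar and not parallel, so they would meet. Hence the images of the two cylinders under $\pi$ are disjoint. Each image is a point or is cofinite in $\mathbb C$, so one of the cylinders is a plane.

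It follows that the $Y_e$ are parallel planes. Their common direction is spanned by the image of $\delta$, so it is real. We take it to be $\{x=0\}$. Then $\delta=[0:b(x):-a(x)]$ with $a,b$ real and coprime.

Choose $a_1,b_1\in\mathbb R[x]$ with $aa_1+bb_1=1$. In the polynomial coordinates $(x,\ ay+bz,\ b_1y-a_1z)$, the derivation $b\partial_y-a\partial_z$ is the third partial derivative. It annihilates $f$, so $f$ has the stated form. □

## 6. EXAMPLES AND SHARPNESS

In Examples 1 and 2, $d\ge2$ is even and $\xi$ is generic.

**Example 1.** Let $f=x^d+w^2$ with $w=xy+x^2z-1$. Then $f^*=0$, and
$$\nabla f=\big(dx^{d-1}+2w(y+2xz),\ 2xw,\ 2x^2w\big).$$
At a critical point, $x=0$ and $f=1$. For $\varepsilon\ne0$, the system $\nabla f=\varepsilon\xi$ gives $x=\xi_3/\xi_2$ and $w=\varepsilon\xi_2/(2x)$, and it then determines $y$ and $z$ uniquely. So $\nabla f$ is dominant and the Hessian determinant is nonzero.

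On $\Gamma_\xi$ we have $f=x^d+\varepsilon^2\xi_2^2/(4x^2)$. The list of [16] is thus contained in $\{1,(\xi_3/\xi_2)^d\}$, and it misses $f^*$.

**Example 2.** For $n\ge4$, let
$$f=x_1^d+(x_1x_2-1)^2+(x_4-x_1x_3)^2+x_5^2+\dots+x_n^2 .$$
Again $f^*=0$ and $K_0(f)=\{1\}$. For $\varepsilon\ne0$, the system $\nabla f=\varepsilon\xi$ gives
$$x_1=-\xi_3/\xi_4,\quad x_1x_2-1=\frac{\varepsilon\xi_2}{2x_1},\quad x_4-x_1x_3=\frac{\varepsilon\xi_4}2,\quad x_j=\frac{\varepsilon\xi_j}2\ \ (j\ge5).$$
Its first equation then determines $x_3$. So the Hessian determinant is nonzero, $S_\xi=\{(\xi_3/\xi_4)^d\}$, and $f^*\notin P(f)$.

**THEOREM 6.** *Let $n\ge2$ and let $D\ge2$ be even. The following are equivalent.*

*(i) Every $f$ of degree $D$ in $n$ variables that is bounded below, and whose Hessian determinant is not identically zero, satisfies $f^*\in K_0(f)\cup P_\infty(f)$.*

*(ii) $n=2$, or $D=2$, or $(n,D)=(3,4)$.*

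PROOF. Examples 1 and 2 with $d=D$ show that (i) fails outside the cases of (ii). Conversely, let $f$ be a counterexample to (i). Its infimum is not attained, so $D\ne2$, and $f$ is ruled by Theorem 2.

If $n=2$, level lines with different values are parallel. So $f$ is constant in a fixed direction and its Hessian determinant vanishes, a contradiction.

If $(n,D)=(3,4)$, Theorem 5 gives $f=\sum g_j(x)v^j$ with $v=ay+bz$. The Hessian condition forces $\deg v\ge2$. The terms have different degrees in $(y,z)$, so they cannot cancel. Hence $f=g_0(x)+g_1(x)v+g_2v^2$ with $g_2$ constant. Since $f$ is bounded below, either $g_2>0$ or $g_1=g_2=0$. Minimizing in $v$ leaves a polynomial in $x$, so $f^*$ is attained, a contradiction. □

The cases in (ii) happen to be those of Hilbert's theorem on sums of squares [13].

**Example 3.** This example shows that Theorem 2 does not extend to all generalized critical values. The polynomial $f=x+x^2y+x^4z^2$ has no critical point.

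It is not ruled, because no level line passes through $(1,0,1)$. Indeed, if $x$ varies along a line through this point, the term $x^4z^2$ has larger degree than the others. If $x=1$, the function $y+z^2$ is constant on no line.

The real fibre over $0$ has three components, and the other real fibres have two. By the fibration theorem of [9], $0$ is a generalized critical value. However, for $\xi=(\alpha_1,1,\alpha_2)$ the curve $\Gamma_\xi$ is parametrized by $x\ne0$, with
$$\varepsilon=x^2,\qquad f=\tfrac12(\alpha_1x^3+x)-\tfrac14\alpha_2^2 .$$
So $S_\xi=J_\xi=\{-\alpha_2^2/4\}$ and $P(f)=\emptyset$. The curve misses $0$, and it produces instead a value that moves with $\xi$.

**Example 4.** This example shows that complex branches are needed. Let $f=x^2+Aw^2$, with $A=1+z^2$ and $w=xy-1$. Its infimum $0$ is not attained.

On a real level line, $x$, $w$ and $zw$ are bounded, hence constant. So no real level line passes through a point with $xw\ne0$. Such points exist with $f$ arbitrarily small, and Theorem 2 gives $0\in P_\infty(f)$.

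Now let $\xi_2\xi_3\ne0$, and suppose that $f\to0$ along real points of $\Gamma_\xi$. Then $x\to0$ and $xy\to1$. The equation $\xi_2\partial_xf=\xi_1\partial_yf$ gives
$$x^2+Aw\,xy=(\xi_1/\xi_2)Aw\,x^2,$$
so $Aw=O(x^2)$. Then $\xi_3/\xi_2=zw/(Ax)=O(x)$, which is absurd. Only non-real branches of the polar curve see this real infimum.
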